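# Least Manipulable Core-Selecting Mechanisms in Electricity Markets with Convex Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

The core-selecting mechanism with the highest payments is known to minimize the bidders' total gain from misreporting. That guarantee rests on deviations to nonconvex bids. We ask which core-selecting mechanism is hardest to manipulate when true costs, bids and the operator's problem are all convex, as in the standard setting of locational marginal pricing (LMP).

In a DC exchange without line limits, the answer is LMP itself. It minimizes the total gain at every bid profile, and any other such minimizer agrees with it wherever no bidder faces a price jump. With at least three bidders at each bus, one finite line limit rules out any such minimizer. We therefore construct, for convex markets with polyhedral constraints, a core-selecting mechanism that minimizes the worst-case gain of a bidder. Consider a single-bus exchange with at least three bidders, unit capacities and linear price impact of unit slope. There the worst-case gain is at least $1/2$ under maximum payments, exactly $1/4$ under LMP, and exactly $1/8$ under the new mechanism.

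## 1 Introduction

A wholesale electricity market is dispatched on reported costs, so its efficiency depends on how much participants can gain by distorting their reports. With the dispatch rule fixed, the designer controls these gains through the payments.

The locational marginal pricing (LMP) mechanism settles all trades at the multipliers of the balance constraints [2]. Gains from manipulating such prices vanish in large regular economies [3], but they can be substantial in a finite market. The Vickrey-Clarke-Groves (VCG) mechanism removes them, at the cost of possible deficits and exposure to shill bidding.

Karaca and Kamgarpour [1] study core-selecting mechanisms [4] as a compromise, and prove that LMP is one of them. They also show that under any such mechanism, a bidder's largest gain from misreporting is the shortfall of its utility from its VCG utility. Hence the maximum payment core-selecting (MPCS) mechanism minimizes the sum of these gains. The same reasoning supports minimum-revenue core pricing in combinatorial auctions [4], [5] and the threshold rule for exchanges [6]. It was recently extended to auctions with side information on bidder types [7].

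The deviation behind this reasoning adds a fixed charge to the true cost curve, and the resulting bid is not convex. A market that admits only convex bids would reject it. This raises our question: which core-selecting mechanism is least manipulable when bids must be convex? The best deviation now depends on what the mechanism pays at other profiles, so the problem cannot be solved one profile at a time.

Efficient exchange rules are known to be manipulable on convex domains [8], and generically so [9]. Optimization of approximate incentives has been studied for assignments of indivisible objects [10], two-trader economies with linear preferences [11], and the sale of one item to one buyer [12]. We know of no exact solution for convex markets with many bidders. Two classical ideas enter our proofs. One, going back to Hurwicz [8], is that a trader can secure a point on the others' offer curve by misreporting. The other is to build payments by summing incentive constraints along paths, as in [12], [13], [14].

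We prove four results for convex markets with polyhedral constraints. First, LMP minimizes the total gain at every profile among individually rational mechanisms that leave the operator at least the LMP congestion rent. It is the only such minimizer, apart from profiles with price jumps. Second, in a DC network with at least three bidders per bus, a core-selecting mechanism that minimizes the total gain at every profile exists if and only if there are no line limits. Third, we find the lowest payments that keep all gains at most $\epsilon$, and derive a core-selecting mechanism with the smallest worst-case gain. Fourth, under bounded capacities and price impact, we show that this mechanism halves the LMP guarantee on a single bus. No improvement holds uniformly over markets with many buses.

Section 2 sets up the model, Section 3 states the results, and Section 4 works through an example. The appendices contain the proofs.

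## 2 Mechanism Framework

We use the convex case of the exchange model in [1]. There are $t$ types of power, bidders $L=\{1,\dots,n\}$, and an operator $0$. Put $L_0=L\cup\{0\}$. Bidder $l$ may trade in a fixed polyhedron $X_l\subseteq\mathbb R^t$ containing $0$. Positive quantities are sales.

A *bid* $b_l$ is a real-valued convex function restricted to a polytope that contains $0$ and lies in $X_l$. It satisfies $b_l(0)=0$ and equals $+\infty$ outside that polytope. Bids may be negative, and there are no price caps. True costs $c_l$ range over the same class. The *null bid* has domain $\{0\}$.

The operator's cost $d$ is a real-valued convex function restricted to a polyhedron, with $d(0)=0$. At a profile $\mathcal B=\{b_l\}_{l\in L}$, the dispatch solves

$$J(\mathcal B)=\min_x\ \sum_{l\in L}b_l(x_l)+d\Big(\sum_{l\in L}x_l\Big).\tag{1}$$

We write $b_0(x)=d(-x)$ and $x_0=-\sum_{l\in L}x_l$. The profile $\mathcal B_{-K}$ omits the bidders in $K$.

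In a *DC exchange*, the types are the buses of a connected network with positive susceptances and line limits in $(0,\infty]$. Each $X_l$ is the coordinate axis of one bus. The function $d$ is $0$ on feasible injections and $+\infty$ elsewhere.

A *mechanism* selects an optimal dispatch $x^*(\mathcal B)$ and payments $p_l(\mathcal B)$. The revealed utilities are $u_l=p_l-b_l(x_l^*)$ and $u_0=-J(\mathcal B)-\sum_{l\in L}u_l$. The mechanism is *individually rational* (IR) if always $u_l\ge0$ for $l\in L$, and *budget-balanced* if always $u_0\ge0$.

The *regret* of bidder $l$ at a profile $\mathcal C$ is its largest gain from misreporting:

$$r_l(\mathcal C)=\sup_{b_l}\big[p_l(b_l,\mathcal C_{-l})-c_l(x_l^*(b_l,\mathcal C_{-l}))\big]-u_l(\mathcal C).$$

The *total regret* is $R(\mathcal C)=\sum_l r_l(\mathcal C)$, and the *worst-case regret* is $\sup_{\mathcal C,l}r_l(\mathcal C)$.

### 2.1 The LMP mechanism

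Since the constraints are polyhedral, (1) has a multiplier $\lambda$ [14, Theorem 28.2]. It satisfies $\lambda\in\partial b_j(x_j^*)$ for every $j\in L_0$ and every optimal dispatch. An *LMP mechanism* selects such a multiplier at each profile and pays $\lambda^\top x_l^*$. Participant $j$ then has utility

$$\pi_j(\lambda)=\sup_x\ \lambda^\top x-b_j(x).$$

We call $u_0^{\rm LMP}=\pi_0(\lambda)$ the *congestion rent*. It is zero in a DC exchange without line limits.

### 2.2 The MPCS mechanism

In terms of the bidders' utilities, the core is

$$\mathrm{Core}(\mathcal B)=\Big\{u\in\mathbb R^n_+:\ \sum_{l\in K}u_l\le J(\mathcal B_{-K})-J(\mathcal B)\ \ \forall K\subseteq L\Big\}.\tag{2}$$

A mechanism is *core-selecting* if its utilities always lie in this set. Such mechanisms are IR and budget-balanced, and they include LMP [1]. Lowering coordinates of a core point, while keeping them nonnegative, gives another core point.

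The VCG utility is $u_l^{\rm VCG}=J(\mathcal B_{-l})-J(\mathcal B)$. An *MPCS mechanism* maximizes $\sum_{l\in L} u_l$ over (2), with any tie-breaking rule. If nonconvex deviations were allowed, every core-selecting mechanism would have regret $u_l^{\rm VCG}-u_l$ [1, Lemma 2].

## 3 Least Manipulable Mechanisms

We first describe what convex deviations can achieve and apply this to total regret. We then turn to worst-case regret.

### 3.1 Incentives via residual demand

Fix $l$ and $\mathcal B_{-l}$. The benefit to the rest of the market from an injection $y$ is the concave function

$$W_l(y)=J(\mathcal B_{-l})-\min\Big\{\sum_{j\in L_0\setminus l}b_j(x_j):\ y+\sum_{j\in L_0\setminus l}x_j=0\Big\}.$$

We have $W_l(0)=0$. The allocation of bidder $l$ maximizes $W_l-b_l$, and the maximum is $u_l^{\rm VCG}$.

The *residual demand curve* $\Gamma_l$ consists of the pairs $(y,\lambda)$ with $y\in X_l$ for which there are $x_j$, $j\in L_0\setminus l$, satisfying $\lambda\in\partial b_j(x_j)$ and $y+\sum_jx_j=0$. Summing the subgradient inequalities gives

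$$W_l(y')\le W_l(y)+\lambda^\top(y'-y)\qquad\text{for }(y,\lambda)\in\Gamma_l,\ y'\in\mathbb R^t.\tag{3}$$

Because multipliers exist, every $y\in X_l$ with finite $W_l(y)$ has a price on $\Gamma_l$. Whatever bidder $l$ bids, its allocation and the LMP form a point of $\Gamma_l$.

**Definition 1.** A *chain* of length $k\ge0$ is a sequence $(y_1,\lambda_1),\dots,(y_k,\lambda_k)$ in $\Gamma_l$. With $y_0=0$, the *$k$-tier profit* is

$$M_l^k(b_l)=\sup_{\text{chains of length }k}\ \sum_{i=1}^k\lambda_i^\top(y_i-y_{i-1})-b_l(y_k).$$

Thus $M_l^0=0$, and $M_l^1$ is the monopoly profit against the residual demand. In general, $M_l^k$ is the profit from trading in $k$ tiers, each at its own clearing price.

**Lemma 1.** *Fix $\mathcal B_{-l}$, and let $x(b)$ be the allocation of bidder $l$ when it bids $b$, under any tie-breaking rule. For every cost $c$ and every $k\ge0$,*

$$\sup_b\big[M_l^k(b)+b(x(b))-c(x(b))\big]=M_l^{k+1}(c).\tag{4}$$

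*Moreover, $M_l^k\le u_l^{\rm VCG}$, and $M_l^k\to u_l^{\rm VCG}$ as $k\to\infty$.*

See Appendix A. A bidder who is promised its $k$-tier profit can extract exactly one more tier by misreporting. With nonconvex bids it could reach its VCG utility at once.

Call a profile *regular* if, for every $l$, the function $s\mapsto W_l(sx_l^*)$ is finite near $s=1$ and differentiable at $1$. This means that no bidder faces a price jump at its allocation. If $d$ is differentiable on $\mathbb R^t$, all profiles are regular.

**Theorem 1.** *Fix an LMP mechanism.*

*(i) At every profile, every IR mechanism satisfies*

$$r_l\ge r_l^{\rm LMP}+u_l^{\rm LMP}-u_l\quad\forall l\in L,\qquad R\ge R^{\rm LMP}+u_0-u_0^{\rm LMP}.\tag{5}$$

*(ii) If an IR mechanism has $u_0\ge u_0^{\rm LMP}$ and $R\le R^{\rm LMP}$ at every profile, then it pays $\lambda^\top x_l^*$ to each bidder at every regular profile.*

See Appendix B. Each dollar by which total regret falls below its LMP level costs at least a dollar of congestion rent. If all the rent is committed to holders of transmission rights, LMP therefore minimizes total regret in every network. Without line limits it does so among all IR, budget-balanced mechanisms. Neither statement assumes price-taking or a large market.

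When the rent may be spent, one might hope for a mechanism that is best at every profile, as MPCS is for unrestricted bids. The next theorem rules this out.

**Theorem 2.** *Consider a DC exchange with at least three bidders at each bus. There is a core-selecting mechanism whose total regret at every profile is minimal among core-selecting mechanisms if and only if no line has a finite limit.*

See Appendix C. The obstacle is that spending the rent at congested profiles rewards bidders for creating congestion.

### 3.2 Designing mechanisms with minimal worst-case regret

#### 3.2.1 Tiered payments

For $\epsilon\in[0,\infty)$, define

$$u_l^\epsilon(\mathcal B)=\sup_{k\ge0}\big[M_l^k(b_l)-k\epsilon\big],\tag{6}$$

and put $u_l^\infty=0$. This is the profit of a bidder who may trade in any number of tiers, at a fee of $\epsilon$ per tier. By Lemma 1, $u_l^0=u_l^{\rm VCG}$.

**Lemma 2.** *Fix $l$, $\mathcal B_{-l}$ and $\epsilon\ge0$. Paying each bid $b_l$ the amount $b_l(x_l^*)+u_l^\epsilon$ is IR and gives $r_l\le\epsilon$ for every true cost. Conversely, an IR mechanism with $r_l(c_l,\mathcal B_{-l})\le\epsilon$ for every $c_l$ has $u_l\ge u_l^\epsilon$ for every $b_l$.*

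Formula (6) is the convex counterpart of the threshold utility $\max\{0,u_l^{\rm VCG}-\epsilon\}$ of [6]. It remains to choose fees that keep the outcome in the core. Let

$$e(\mathcal B)=\min\{\epsilon\ge0:\ u^\epsilon(\mathcal B)\in\mathrm{Core}(\mathcal B)\},\qquad \epsilon_l(\mathcal B_{-l})=\sup_{b_l}e(b_l,\mathcal B_{-l}).$$

The *tiered payment core-selecting* (TPCS) mechanism gives bidder $l$ the revealed utility (6) with fee $\epsilon_l(\mathcal B_{-l})$. No bidder can influence its own fee.

**Theorem 3.** *The TPCS mechanism is core-selecting. If $r'$ denotes the regrets of any core-selecting mechanism, then for all $\mathcal C$ and $l$,*

$$r_l^{\rm TPCS}(\mathcal C)\le\sup\big\{r_j'(\mathcal B):\ j\in L,\ \mathcal B_{-\{l,j\}}=\mathcal C_{-\{l,j\}}\big\}.\tag{7}$$

*In particular, TPCS has the smallest worst-case regret among core-selecting mechanisms. This value, possibly infinite, is $\sup_{\mathcal B}e(\mathcal B)$.*

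Both results are proved in Appendix D. By (7), any regret under TPCS is matched under every competing mechanism after changing at most two bids. The theorem also shows that a core-selecting mechanism with regret at most $\epsilon$ exists exactly when $u^\epsilon$ always lies in the core. For $\epsilon=0$, this is the familiar condition that VCG lie in the core; compare [15].

#### 3.2.2 Sharp guarantees under bounded price impact

In a *unit market*, each bidder trades one type, with $X_l=[-1,1]$ on that axis. The cost $d$ is differentiable on $\mathbb R^t$, and each $\partial d/\partial z_i$ is $1$-Lipschitz in $z_i$. This models access to a balancing market or a competitive fringe. For capacity $\kappa$ and Lipschitz constant $a$, multiply the constants below by $a\kappa^2$.

**Theorem 4.**

*(i) In every unit market, LMP has worst-case regret at most $1/4$. For each $\theta<1/4$, there is a unit market in which every core-selecting mechanism has worst-case regret above $\theta$.*

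*(ii) In every unit market with $t=1$, TPCS has worst-case regret at most $1/8$.*

*(iii) In the unit market with $t=1$, $d(z)=z^2/2$ and $n\ge3$, the worst-case regret is at least $1/2$ for every MPCS mechanism, exactly $1/4$ for LMP, and exactly $1/8$ for TPCS. No core-selecting mechanism achieves less than $1/8$.*

See Appendix E. The main work is in (ii), which requires all the core inequalities for arbitrary convex bids and any number of bidders.

## 4 Numerical Example

Take $t=1$, $d(z)=z^2/2$ and the three bidders below. The LMP is $-1$ and $J=-9/2$. The negative price is only a normalization, since all prices can be shifted by a constant.

| Bidder | Cost | $x_l^*$ | LMP utility | MPCS utility | VCG utility |
|---|---|---|---|---|---|
| 1 | $-2x$ on $[0,1]$ | $1$ | $1$ | $3/2$ | $3/2$ |
| 2 | $-2x$ on $[0,1]$ | $1$ | $1$ | $3/2$ | $3/2$ |
| 3 | $x$ on $[-1,0]$ | $-1$ | $2$ | $3/2$ | $5/2$ |

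The coalitions $\{1\}$, $\{3\}$, $\{1,2\}$ and $\{1,3\}$ have surplus $3/2$, $1/2$, $2$ and $3$. The core inequalities are therefore

$$u_1,u_2\le\tfrac32,\quad u_3\le\tfrac52,\quad u_1+u_2\le4,\quad u_1+u_3\le3,\quad u_2+u_3\le3,\quad u_1+u_2+u_3\le\tfrac92.$$

The only core point with sum $9/2$ is the MPCS point in the table. With nonconvex deviations, total regret is $3/2$ under LMP and $1$ under MPCS, in agreement with [1].

With convex deviations the ranking reverses. A seller supplying $y\in[0,1]$ faces the price $-y$ and earns $y(2-y)\le1$. The buyer taking $q\in[0,1]$ faces the price $q-2$ and earns $q(3-q)\le2$. So nobody can gain under LMP. Under MPCS, the buyer's regret is at least $1/2$ by (5).

## 5 Conclusion

The case for maximum payments depends on the bid language. With convex bids, LMP minimizes total regret among IR mechanisms that preserve the congestion rent, and TPCS minimizes worst-case regret among core-selecting mechanisms.

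These results concern gains from unilateral deviations. They do not address equilibrium efficiency, and we have not given an efficient algorithm for the TPCS fees.

## Appendix A: Proof of Lemma 1

Take a bid $b$, its allocation $x$, and an LMP $\lambda$. For any chain of length $k$, we have $b(x)-b(y_k)\le\lambda^\top(x-y_k)$, since $\lambda\in\partial b(x)$. Appending $(x,\lambda)$ to the chain proves "$\le$" in (4).

Conversely, take a chain of length $k+1$ and $\delta>0$. On $\mathrm{conv}\{0,y_k,y_{k+1}\}$, define

$$b(x)=\lambda_{k+1}^\top x+\delta\|x-y_{k+1}\|_1-\delta\|y_{k+1}\|_1.$$

By (3), $y_{k+1}$ is the unique maximizer of $W_l-b$, so $x(b)=y_{k+1}$. Bounding $M_l^k(b)$ by the first $k$ pairs shows that the bracket in (4) is at least

$$\sum_{i=1}^{k+1}\lambda_i^\top(y_i-y_{i-1})-c(y_{k+1})-\delta\|y_{k+1}-y_k\|_1.$$

Letting $\delta\to0$ proves (4).

By (3), $\lambda_i^\top(y_i-y_{i-1})\le W_l(y_i)-W_l(y_{i-1})$. Summing gives $M_l^k\le u_l^{\rm VCG}$. For the limit, take $y_i=ix_l^*/k$ with prices $\lambda_i$ on $\Gamma_l$ for $0\le i\le k$, keeping the two end prices fixed as $k$ varies. By (3), $W_l(x_l^*)\le\sum_{i=0}^{k-1}\lambda_i^\top x_l^*/k$. Hence $M_l^k\ge u_l^{\rm VCG}-(\lambda_0-\lambda_k)^\top x_l^*/k$. ∎

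## Appendix B: Proof of Theorem 1

(i) An IR mechanism pays at least the bid. Thus (4) with $k=0$ gives

$$u_l+r_l\ge M_l^1.\tag{8}$$

Under LMP, every deviation earns $\lambda^\top y-c_l(y)$ for some $(y,\lambda)\in\Gamma_l$, so (8) holds with equality. This proves the first inequality in (5). Summing it and using $\sum_{l\in L} u_l=-J-u_0$ proves the second.

(ii) The assumptions force equality throughout (5). Hence $u_0=u_0^{\rm LMP}$ and $u_l+r_l=M_l^1$ for all bidders and profiles.

Fix a regular profile $\mathcal B$ with LMP $\lambda$, and put $x=x_l^*$. We claim that $p_l(\mathcal B)\le\lambda^\top x$. If $x=0$, a bidder with null true cost can submit $b_l$. Its monopoly profit is $0$, so $p_l(\mathcal B)\le0$.

Otherwise, consider the true cost $c(sx)=-Ns$ for $s\in[0,1]$. A bidder with this cost can submit $b_l$, so $p_l(\mathcal B)+N\le M_l^1(c)$. Let $\omega(s)=W_l(sx)$, and let $\partial\omega$ denote its supergradients. By (3),

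$$p_l(\mathcal B)\le\sup\{s\sigma-N(1-s):\ s\in[0,1],\ \sigma\in\partial\omega(s)\}.$$

Here $s\sigma\le\omega(s)$, which is bounded above on $[0,1]$. Regularity gives $s\sigma\to\omega'(1)=\lambda^\top x$ as $s\to1$. Letting $N\to\infty$ proves the claim.

Finally, $u_0=u_0^{\rm LMP}$ means that $\sum_lp_l=\sum_l\lambda^\top x_l^*$. All the claimed inequalities are therefore equalities. ∎

## Appendix C: Proof of Theorem 2

Without line limits, LMP has the required property by Theorem 1.

Suppose that some line has a finite limit, and call its endpoints the sending and receiving buses. A nonzero transfer between them puts a nonzero flow on this line. The feasible transfers thus form a bounded symmetric interval, which we scale to $[-4,4]$.

At the sending bus, bidders 1 and 2 have zero cost on $[0,4]$. At the receiving bus, bidder 3 has cost $3x$ on $[-5,0]$, and bidder 4 has cost $2x$ on $[-3,0]$. Bidder 5 is also at the receiving bus. It has zero cost on $[0,5]$ in profile $\mathcal C$, and cost $7x/4$ on $[0,4]$ in profile $\mathcal C'$. All other bids are null.

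Let $\mu$ and $\nu$ be the sending and receiving prices at a point of $\Gamma_3$, $\Gamma_4$ or $\Gamma_5$. We use two facts.

- If $\nu>0$, the transfer is $4$. Otherwise the operator's optimality gives $\mu\ge\nu>0$, and bidders 1 and 2 would supply $8$.
- If the transfer is positive, then $\nu\ge\mu\ge0$.

Consequently, bidder 5 can sell at most $4$ units at prices in $(0,2]$, at most $1$ unit at prices in $(2,3]$, and nothing above $3$. Every quantity in $(0,1)$ has price $3$. Hence $M_5^1\le8$ at $\mathcal C$, and $M_5^1=5/4$ at $\mathcal C'$.

Suppose that a core-selecting mechanism minimizes total regret at $\mathcal C$. The zero vector is an LMP there, with zero rent. Comparison with LMP in (5) forces equality in (8), so $u_5+r_5\le8$ at $\mathcal C$. At $\mathcal C'$, bidder 5 supplies $4$ units, and it can therefore be paid at most $8$. This gives $u_5(\mathcal C')\le1$, and $r_5(\mathcal C')\ge1/4$ by (8).

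We now exhibit a core-selecting mechanism with zero total regret at $\mathcal C'$. Bidders 1 and 2 can sell nothing at a positive price. At prices below $7/4$, bidder 4 can buy nothing, and bidder 3 can buy at most one unit, at a nonnegative price. The monopoly profits at $\mathcal C'$ are thus bounded by

$$u=(0,\ 0,\ 25/4,\ 3/4,\ 5/4).$$

Total surplus is $14$, so this vector leaves $u_0=23/4$. It lies in the core if $u_0+\sum_{l\in S}u_l\ge-J(\mathcal C'_S)$ for all $S\subseteq L$. We may assume that $S$ contains bidders 1 and 2. The cases with positive surplus are listed below.

| $S\cap\{3,4,5\}$ | $\{4\}$ or $\{4,5\}$ | $\{3\}$ or $\{3,4\}$ | $\{3,5\}$ | $\{3,4,5\}$ |
|---|---|---|---|---|
| Surplus | $6$ | $12$ | $53/4$ | $14$ |
| $u_0+\sum_Su_l$ is at least | $13/2$ | $12$ | $53/4$ | $14$ |

Select $u$ at $\mathcal C'$, and pay as bid at every other profile. This mechanism is core-selecting. By (4) with $k=0$, no deviation from $\mathcal C'$ earns more than $M_l^1\le u_l$. Hence no core-selecting mechanism minimizes total regret at both profiles. ∎

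## Appendix D: Proofs of Lemma 2 and Theorem 3

*Lemma 2.* The term $k=0$ in (6) gives IR. By (4), the best deviation of a bidder with cost $c$ earns

$$\sup_k\,[M_l^{k+1}(c)-k\epsilon]\le u_l^\epsilon(c)+\epsilon.$$

For the converse, we show by induction that $u_l(b)\ge M_l^k(b)-k\epsilon$ for all $b$. The case $k=0$ is IR. If the claim holds for $k$, then (4) gives

$$u_l(c)+\epsilon\ge\sup_b\big[u_l(b)+b(x(b))-c(x(b))\big]\ge M_l^{k+1}(c)-k\epsilon.\qquad∎$$

*Theorem 3.* Each $u_l^\epsilon$ is nonincreasing and lower semicontinuous in $\epsilon$, and vanishes for $\epsilon\ge u_l^{\rm VCG}$. So the minimum defining $e(\mathcal B)$ exists. Since $\epsilon_l(\mathcal B_{-l})\ge e(\mathcal B)$, the TPCS utilities lie between $0$ and a core point, and hence in the core. Lemma 2 gives $r_l^{\rm TPCS}(\mathcal C)\le\epsilon_l(\mathcal C_{-l})$.

Let $\eta$ be the right side of (7), which we may assume finite. Take any $b_l$ and put $\mathcal B=(b_l,\mathcal C_{-l})$. For every $j$ and $c_j$, we have $r'_j(c_j,\mathcal B_{-j})\le\eta$. By Lemma 2, the competing mechanism gives utilities at least $u^\eta(\mathcal B)$ at $\mathcal B$. Thus $u^\eta(\mathcal B)$ lies in the core, and $e(\mathcal B)\le\eta$. Taking the supremum over $b_l$ proves (7).

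The same argument shows that every core-selecting mechanism has worst-case regret at least $\sup_{\mathcal B}e(\mathcal B)$. The TPCS fees never exceed this value. ∎

## Appendix E: Proof of Theorem 4

### Part (i)

Restrict quantities and prices to the type traded by bidder $l$. Let $(x,\lambda)$ be its allocation and price, and let $(y,\lambda+\alpha)$ be any point of its residual demand curve. Put $V(s)=W_l(s)-\lambda s$. By (3), $V$ is maximized at $x$, and $\alpha(x-y)\ge0$.

Let the operator absorb a change in the injection while the other bidders stay fixed. The Lipschitz bound then gives

$$V(x)\ge V(y+\alpha)\ge V(y)+\tfrac12\alpha^2\ge V(x)-\tfrac12(x-y)^2+\tfrac12\alpha^2.$$

Hence $|\alpha|\le|x-y|$. The gain from moving to $(y,\lambda+\alpha)$ is at most $\alpha y$. If this is positive, then $y$ and $x-y$ have the same sign, and $\alpha y\le|y||x-y|\le x^2/4\le1/4$.

For the lower bound, let $t=m^2+1$ and

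$$d(z)=\tfrac12\sum_{i=1}^{m^2}(z_i+z_t/m)^2.$$

Each type $i<t$ has one seller with zero cost on $[0,1]$. Type $t$ has $m$ buyers with cost $x$ on $[-1,0]$. This is a unit market. All bidders trade at capacity, with zero prices and zero rent.

If one seller supplies $1/2$, its price becomes $1/2$ and the buyers' price becomes $1/(2m)$. The other bidders' quantities remain optimal. Thus $R^{\rm LMP}\ge m^2/4$. By (5), every core-selecting mechanism gives one of the $m^2+m$ bidders regret at least $m/(4(m+1))$, which tends to $1/4$.

### Part (ii)

By Theorem 3, it suffices to show that $u^{1/8}(\mathcal B)\in\mathrm{Core}(\mathcal B)$ for every $\mathcal B$. Fix a profile with dispatch $x$ and LMP $\lambda$, and put $w_l=u_l^{1/8}-\pi_l(\lambda)$.

*Step 1: a sufficient inequality.* For $j\in L_0$, define the nonnegative convex functions

$$E_j(\alpha)=\pi_j(\lambda+\alpha)-\pi_j(\lambda)-\alpha x_j,\qquad\phi_j(y)=b_j(y)-\lambda y+\pi_j(\lambda).$$

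They satisfy $E_j(0)=\phi_j(x_j)=0$ and

$$\phi_j(y)\ge\alpha(y-x_j)-E_j(\alpha).\tag{9}$$

Weak duality gives $-J(\mathcal B_{-K})\le\sum_{j\in L_0\setminus K}\pi_j(\lambda+\alpha)$, while $-J(\mathcal B)=\sum_{j\in L_0}\pi_j(\lambda)$. The core inequality for $K$ therefore follows if, for some $\alpha$,

$$\sum_{l\in K}w_l\le\alpha\sum_{l\in K}x_l-\sum_{j\in L_0\setminus K}E_j(\alpha).\tag{10}$$

Since $b_0'$ is $1$-Lipschitz, the conjugate $\pi_0$ is $1$-strongly convex. So $E_0(\alpha)-\alpha^2/2$ is convex and nonnegative, possibly with infinite values. Put

$$F_l(\alpha)=\sum_{j\in L_0\setminus l}E_j(\alpha)-\tfrac12\alpha^2.$$

This function is convex and nonnegative, vanishes at $0$, and dominates $E_j$ for every bidder $j\ne l$. Each $(y,\lambda+\alpha)\in\Gamma_l$ satisfies

$$y=x_l-\alpha-f\quad\text{for some }f\in\partial F_l(\alpha).\tag{11}$$

In particular, a strictly higher price on $\Gamma_l$ comes with a strictly lower quantity.

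*Step 2: optimal chains.* Call $l$ a seller if $x_l\ge0$, and a buyer otherwise. The curve $\Gamma_l$ is compact and $M_l^k-k/8\to-\infty$. So some chain, with prices $\lambda+\alpha_i$, attains

$$w_l=\sum_{i=1}^k\alpha_i(y_i-y_{i-1})-\phi_l(y_k)-k/8.$$

Take a shortest optimal chain. If it is empty, then $w_l=-\phi_l(0)\le0$.

Suppose that $l$ is a seller and $k\ge1$. Deleting a pair $i<k$ must lower the value, so $(\alpha_i-\alpha_{i+1})(y_i-y_{i-1})>0$. By (11) and induction, all increments $y_i-y_{i-1}$ have the sign of $y_1$.

If $y_1=0$, then $k=1$ and the empty chain is better. If $y_1<0$, then all $y_i<0\le x_l$. In that case all $\alpha_i\ge0$ and $\phi_l(y_k)\ge\phi_l(0)$, so the empty chain is again better. Hence the quantities increase and the prices decrease.

If some $\alpha_i\le0$, replace all such pairs by the single pair $(x_l,\lambda)$. This does not lower the value. We may therefore assume that

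$$\alpha_1>\dots>\alpha_k\ge0,\qquad x_l-y_k\ge\alpha_k.$$

Put $\alpha_{k+1}=0$ and $\Delta_i=\alpha_i-\alpha_{i+1}$. Summation by parts gives $\sum_i\alpha_i(y_i-y_{i-1})=\sum_i\Delta_iy_i$. Substitute (11), and use

$$\Delta_if_i\ge F_l(\alpha_i)-F_l(\alpha_{i+1}),\qquad 2\alpha_i\Delta_i=\alpha_i^2-\alpha_{i+1}^2+\Delta_i^2.$$

The result is

$$w_l\le x_l\alpha_1-\tfrac12\alpha_1^2-\tfrac12\sum_{i=1}^k\Delta_i^2-\tfrac k8-F_l(\alpha_1)-\phi_l(y_k).\tag{12}$$

Now reflect quantities and prices. A buyer $j$ with a nonempty chain has prices $\lambda-\beta_i$ with $\beta_1>\dots>\beta_h\ge0$, and a last quantity $y'$ with $y'-x_j\ge\beta_h$. With $\beta_{h+1}=0$ and $\Delta_i'=\beta_i-\beta_{i+1}$,

$$w_j\le|x_j|\beta_1-\tfrac12\beta_1^2-\tfrac12\sum_{i=1}^h(\Delta_i')^2-\tfrac h8-F_j(-\beta_1)-\phi_j(y').\tag{13}$$

*Step 3: a seller and a buyer.* Suppose that seller $l$ and buyer $j$ both have nonempty chains. By (9),

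$$F_l(\alpha_1)+\phi_j(y')\ge\alpha_1\beta_h,\qquad F_j(-\beta_1)+\phi_l(y_k)\ge\beta_1\alpha_k.$$

Let $a_1,\dots,a_{k+h}$ be the numbers

$$\alpha_1+\beta_h,\quad\beta_1+\alpha_k,\quad\Delta_1,\dots,\Delta_{k-1},\quad\Delta'_1,\dots,\Delta'_{h-1}.$$

Their sum is $2(\alpha_1+\beta_1)$. Adding (12) and (13), and using $|x_j|\le1$, we obtain

$$w_l+w_j+(1-x_l)\alpha_1\le\sum_i\Big(\frac{a_i}2-\frac{a_i^2}2-\frac18\Big)=-\frac12\sum_i\Big(a_i-\frac12\Big)^2\le0.\tag{14}$$

*Step 4: a seller with $w_l>0$.* Since $\sum_i\Delta_i=\alpha_1$, completing squares in (12) gives

$$w_l\le\tfrac18-\tfrac12(\alpha_1-\tfrac12)^2-\tfrac12\sum_i(\Delta_i-\tfrac12)^2-(1-x_l)\alpha_1-F_l(\alpha_1).$$

Put $\gamma=1/7$. If $\alpha_1\le\gamma$, then also $\Delta_1\le\gamma$, and $w_l\le1/8-(5/14)^2<0$. Thus $\alpha_1>\gamma$. The function $F_l$ is finite and nondecreasing on $[0,\alpha_1]$, and $\gamma-\gamma^2/2=13/98>1/8$. Therefore

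$$w_l\le\tfrac18-(1-x_l)\gamma-F_l(\gamma)\le\gamma x_l-\sum_{j\in L_0\setminus l}E_j(\gamma).\tag{15}$$

For every buyer $j$ with a nonempty chain, (14) also gives

$$w_l+w_j\le\gamma(x_l-1)\le\min\{0,\ \gamma(x_l+x_j)\}.\tag{16}$$

*Step 5: an arbitrary coalition $K$.* If $\sum_Kw_l\le0$, then (10) holds with $\alpha=0$. Otherwise, after reflecting the market if necessary, the set $P$ of sellers in $K$ with $w_l>0$ is nonempty. Let $Q$ be the set of buyers in $K$ with nonempty chains. By (16), all buyers have $w_j\le0$.

If $|P|\le|Q|$, we could match each member of $P$ with a distinct member of $Q$, and (16) would give $\sum_Kw_l\le0$. So $|P|>|Q|$. Match each member of $Q$ with a distinct member of $P$, and bound the terms as follows.

- Each matched pair contributes at most $\gamma(x_l+x_j)$, by (16).
- One unmatched member of $P$ is bounded by (15).
- Every other seller contributes at most $\gamma x_l$, by (15) or because $w_l\le0$.
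- Every remaining buyer contributes $-\phi_j(0)\le\gamma x_j+E_j(\gamma)$, by (9).

The terms $E_j(\gamma)$ in the last group cancel against terms of (15). Since all $E_j$ are nonnegative, the sum gives (10) with $\alpha=\gamma$.

### Part (iii)

Bidders not mentioned below submit null bids. The profile in Section 4 gives the bound for MPCS.

Next, let bidder 1 have zero cost on $[0,1]$, and let bidder 2 have cost $x$ on $[-1,0]$. The LMP is $0$, the LMP utilities are $0$ and $1$, and $J=-1$. Since $(1/2,1/2)\in\Gamma_1$, we have $M_1^1\ge1/4$. Bidder 1 thus has regret at least $1/4$ under LMP.

Also $M_2^1\ge1$. By (8), every core-selecting mechanism satisfies

$$r_1+r_2\ge M_1^1+M_2^1-u_1-u_2\ge\tfrac14+1-1=\tfrac14,$$

so one of the two regrets is at least $1/8$. Parts (i) and (ii) supply the matching upper bounds. ∎

## References

[1] O. Karaca and M. Kamgarpour, "Core-selecting mechanisms in electricity markets," arXiv:1811.09646, 2018.

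[2] F. C. Schweppe, M. C. Caramanis, R. D. Tabors, and R. E. Bohn, *Spot Pricing of Electricity*. Kluwer, 1988.

[3] D. J. Roberts and A. Postlewaite, "The incentives for price-taking behavior in large exchange economies," *Econometrica*, vol. 44, 1976.

[4] R. Day and P. Milgrom, "Core-selecting package auctions," *International Journal of Game Theory*, vol. 36, 2008.

[5] R. Day and S. Raghavan, "Fair payments for efficient allocations in public sector combinatorial auctions," *Management Science*, vol. 53, 2007.

[6] D. C. Parkes, J. Kalagnanam, and M. Eso, "Achieving budget-balance with Vickrey-based payment schemes in exchanges," in *Proc. IJCAI*, 2001.

[7] S. Prasad, M.-F. Balcan, and T. Sandholm, "Weakest bidder types and new core-selecting combinatorial auctions," arXiv:2505.13680, 2025.

[8] L. Hurwicz, "On informationally decentralized systems," in *Decision and Organization*. North-Holland, 1972.

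[9] R. Tierney, "On the manipulability of efficient exchange rules," *Theoretical Economics*, vol. 14, 2019.

[10] T. Andersson, L. Ehlers, and L.-G. Svensson, "(Minimally) ε-incentive compatible competitive equilibria in economies with indivisibilities," CIREQ Cahier 04-2012, 2012.

[11] J. Schummer, "Almost-dominant strategy implementation: exchange economies," *Games and Economic Behavior*, vol. 48, 2004.

[12] S. R. Balseiro, O. Besbes, and F. Castro, "Mechanism design under approximate incentive compatibility," arXiv:2103.03403, 2021.

[13] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, vol. 16, 1987.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[15] J. K. Goeree and Y. Lien, "On the impossibility of core-selecting auctions," *Theoretical Economics*, vol. 11, 2016.
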